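# Guiding a Present-Biased Agent: SETH-Optimal Treewidth Exponents and the Sums–Differences Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A present-biased agent gives the next task more weight than later ones, and so keeps revising his plans. In $T$-path-Editing, a principal edits a task graph as little as possible so that the agent reaches the goal through prescribed tasks. Belova, Dementiev, Ignatiev and Sagunov (2026) solved this problem in time $|L|^{O(\mathrm{tw})}m^{O(1)}$, where $L$ is the set of costs of paths to the goal and ties are resolved against the principal.

We determine the best constant in this exponent, in the same model, under the Strong Exponential Time Hypothesis. It is $1$ for an unbiased agent and $3$ for every fixed rational bias $\beta\in(0,1)$. If the base also bounds the number of distinct arc costs, the best constant for such $\beta$ is exactly $1+\mathrm{SD}(\{0,1,\infty\};\beta)$, where $\mathrm{SD}$ is the sums–differences exponent from the arithmetic Kakeya problem. For $\beta=1/2$ this is one plus the classical Katz–Tao exponent, so it lies between $2.77898$ and $17/6$.

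We also prove W[1]-hardness for the vertex cover number when parallel arcs are allowed and all paths have at most three arcs. Unless FPT = W[1], this answers the open question of Belova et al. negatively.

## 1 Introduction

People tend to put off effort that they had earlier planned to spend. Kleinberg and Oren (2014) modeled this by an agent who walks through an acyclic task graph and discounts every cost except the next one. Belova et al. (2024) added a principal who edits the graph to lead the agent through important tasks. Belova et al. (2026) showed that the principal's problem is tractable when the treewidth and the number of distinct path costs are small. We ask how far their algorithm can be improved.

**Problem Setting.** A planning model consists of a directed acyclic graph $G$ with parallel arcs allowed, nonnegative integer arc costs $w$, vertices $s\ne t$, a rational bias $\beta\in(0,1]$, and a reward $r\ge0$. Let $D(v)$ be the distance from $v$ to $t$. The *perceived cost* of an arc $e=uv$ is
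$$w(e)+\beta D(v).$$
At a vertex $u\neq t$, the agent abandons the project if no outgoing arc has perceived cost at most $\beta r$. Otherwise he takes an arc of minimum perceived cost. A *run* is a maximal walk from $s$ obeying this rule. It is *successful* if it reaches $t$ and contains a prescribed arc set $T$.

> **$T$-path-Editing**
>
> **Input:** A planning model, a set $T\subseteq E(G)$, and a set $A$ of extra weighted arcs with $G+A$ acyclic.
>
> **Task:** Find the least number of deletions from $E(G)$ and additions from $A$ after which every run is successful.

Thus ties are resolved in the worst case. Belova et al. (2026) introduce the problem with a lexicographic rule, but prove their treewidth theorem under the worst-case convention. We use that convention throughout and say when a lower bound holds for every tie-breaking rule. As in their proof, we assume that every vertex can reach $t$ in $G+A$.

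**Model Example.** An agent with $\beta=1/2$ must do two of three chores, of costs $0$, $2$ and $3$, in either order. His six plans have three possible first costs, three remaining costs and three totals. Yet he perceives six different costs: $1,\ 1.5,\ 2,\ 3,\ 3.5,\ 4$. This is a reformulation of an example of Katz and Tao (1999), adapted by them from Ruzsa. We show that such an excess of perceived costs over true costs determines the complexity of the problem.

**Graph and Cost Parameters.** All parameters refer to $G+A$. We write $m$ for the number of arcs, $\mathrm{tw}$ for the treewidth, $\mathrm{vc}$ for the vertex cover number, and $p$ for the largest number of arcs on an $s$–$t$ path. Let $W$ be the set of arc costs and $L$ the set of costs of paths ending in $t$. Put $L_r=\{\ell\in L:\ell\le r\}$ and $\Lambda=1+\max L$. Then
$$|L_r|\le |L|\le\max\{|L|,|W|\}\le\Lambda .$$

Define $\pi_\xi(x,y)=x+\xi y$ and $\pi_\infty(x,y)=y$. The *sums–differences exponent* $\sigma_\beta=\mathrm{SD}(\{0,1,\infty\};\beta)$ is the least $\sigma$ such that every finite nonempty $\Gamma\subset\mathbb Z^2$ satisfies
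$$|\pi_\beta(\Gamma)|\le\max\{|\pi_0(\Gamma)|,|\pi_1(\Gamma)|,|\pi_\infty(\Gamma)|\}^{\sigma}.$$

**Parameterized Complexity.** For a cost parameter $N$, the *optimal exponent for $N$* is the infimum of all $c\ge 0$ for which some algorithm solves every instance $I$ in time
$$f(\mathrm{tw})\cdot N^{c\cdot \mathrm{tw}}\cdot (N+|I|)^{O(1)}$$
for some function $f$. The Strong Exponential Time Hypothesis (SETH; Impagliazzo and Paturi, 2001) states that for every $\varepsilon>0$ there is a $q$ such that $q$-SAT on $n$ variables has no $O(2^{(1-\varepsilon)n})$-time algorithm. For other standard notions, see Cygan et al. (2015).

**Our Contribution.** Our main result is the following.

**Theorem 1.** *Assume SETH and fix a rational $\beta\in(0,1)$. With worst-case ties, the optimal exponent is $3$ for $|L|$ and $1+\sigma_\beta$ for $\max\{|L|,|W|\}$.*

The dynamic program of Belova et al. stores three elements of $L$ per vertex of a bag. By the first statement, no algorithm can improve on the resulting exponent.

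The second statement ties the problem to an open question in additive combinatorics. The substitution $(x,y)\mapsto(x+y,-x)$ shows that $\sigma_{1/2}$ equals the classical exponent $\mathrm{SD}(\{0,1,\infty\};-1)$. This is greater than $1.77898$ (Lemm, 2015) and at most $11/6$ (Katz and Tao, 1999). So for $\beta=1/2$ the optimal exponent lies between $2.77898$ and $17/6$. For $\beta=a/b$ in lowest terms, Tao (2025, Theorem 1.3) proved $\sigma_\beta=2-\Theta(1/\log b)$. The optimal exponent is therefore $3-\Theta(1/\log b)$, and it depends on the denominator of the bias.

**Theorem 2.** *Assume SETH. With worst-case ties, the optimal exponent is:*

- *(a) $1$ for each of $|L|$, $\max\{|L|,|W|\}$ and $\Lambda$, if $\beta=1$;*
- *(b) $2$ for $\Lambda$, for each fixed rational $\beta\in(0,1)$;*
- *(c) $3$ for each of $|L|$, $\max\{|L|,|W|\}$ and $\Lambda$, if $\beta$ is part of the input;*
- *(d) $3$ for $|L_r|$ and $1+\sigma_\beta$ for $\max\{|L_r|,|W|\}$, for each fixed rational $\beta\in(0,1)$.*

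*These lower bounds hold under every tie-breaking rule.*

Part (d) shows that the exponents in Theorem 1 arise without any use of ties, once path costs above the reward are left uncounted.

Belova et al. (2026) asked whether an $f(\mathrm{tw})\,m^{g(p)}$-time algorithm exists. The construction behind part (a) answers this.

**Theorem 3.** *For every fixed rational $\beta\in(0,1]$ and every tie-breaking rule, $T$-path-Editing is W[1]-hard parameterized by $\mathrm{vc}$, even if $p\le3$. Hence it has no $f(\mathrm{tw})\,m^{g(p)}$-time algorithm unless FPT = W[1].*

All our lower bounds hold with $A=\emptyset$ and $|T|=1$. The upper bounds do not need SETH.

**Related Work.** Tang et al. (2017) and Albers and Kraft (2016) proved that finding a motivating subgraph is NP-hard. Like them, we use arcs that the agent plans to take but never takes. Belova et al. (2024) proved W[1]-hardness for pathwidth and for the feedback vertex set number. Belova et al. (2026) proved it for $p+\mathrm{vc}$, with $p$ growing. We know of no earlier lower bound on the constant in the treewidth exponent.

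SETH-tight bounds for treewidth originate with Lokshtanov, Marx and Saurabh (2011). We group Boolean variables as Pătraşcu and Williams (2010) do, and pass through constraint satisfaction as Lampis (2018) does. Hartmann and Marx (2026) give other problems whose optimal treewidth dependence varies with the arithmetic of a rational parameter.

Bourgain (1999) introduced sums–differences estimates to bound the dimension of Kakeya sets. The classical bounds quoted above have recently been sharpened; see, for example, Farnamfar (2026). We prove no new bound on $\sigma_\beta$, and every such bound transfers through Theorem 1.

## 2 Algorithm on Bounded Treewidth Graphs

For a nonempty path $P$ ending in $t$ with first arc $e$, call $(w(e),w(P)-w(e))$ its *profile*. Let $\Gamma_I$ be the set of profiles of such paths of cost at most $r$ in $G+A$, and put $Z=\pi_\beta(\Gamma_I)$.

Our algorithm is that of Belova et al. (2026) with two changes. It stores one element of $Z$ in place of two elements of $L$, and it ignores distances above $r$. We include a proof because we need the exact exponent.

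**Observation 1.** *In polynomial time, we can either reject the instance or mark some arcs as forbidden, so that an $s$–$t$ path contains $T$ exactly when it has no forbidden arc.*

*Proof.* Fix a topological order $\preceq$ of $G+A$. Its last vertex is $t$. Reject if an arc of $T$ starts before $s$. Otherwise, for each $e=xy\in T$, every $s$–$t$ path leaves $\{v:v\preceq x\}$ exactly once. Forbid all arcs other than $e$ that leave this set. ∎

Let $F\subseteq E(G)\cup A$ be the arc set after editing. Give each vertex a label $\delta(u)\in L_r\cup\{\infty\}$, and each $u\ne t$ a label $\eta(u)\in Z\cup\{\bot\}$. Call $e=uv\in F$ *live* if $w(e)+\delta(v)\le r$. The labels *certify* $F$ if the following hold.

- **(C1)** We have $\delta(t)=0$ and $\eta(s)\ne\bot$. Every $\eta(u)\neq\bot$ is at most $\beta r$.
- **(C2)** Every live arc $e=uv$ satisfies $\delta(u)\le w(e)+\delta(v)$. If $\eta(u)\ne\bot$, it also satisfies $\eta(u)\le w(e)+\beta\delta(v)$. When the latter is an equality, $e$ is not forbidden, and either $v=t$ or $\eta(v)\ne\bot$.
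- **(C3)** For $u\ne t$, each of the labels $\delta(u),\eta(u)$ that is a number attains equality in (C2) on some live arc leaving $u$.

**Lemma 1.** *Every run in $F$ is successful if and only if some labels certify $F$.*

*Proof.* Suppose the labels certify $F$. By induction in reverse topological order, $\delta(u)=D(u)$ if $D(u)\le r$, and $\delta(u)=\infty$ otherwise. An arc $e=uv\in F$ that is not live has perceived cost at least $\beta(w(e)+D(v))>\beta r$. So every $\eta(u)\ne\bot$ is the true minimum perceived cost at $u$. At such a vertex the agent continues, along an arc that is not forbidden, to $t$ or to another such vertex. Hence every run succeeds.

Conversely, suppose every run succeeds. Let $\delta$ be the distance truncated in this way. Let $\eta$ be the minimum perceived cost on vertices visited by some run, and $\bot$ elsewhere. Every arc that a run uses is live, so these values lie in $Z$, and (C1)–(C3) hold. ∎

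**Theorem 4.** *With worst-case ties, $T$-path-Editing can be solved in time*
$$f(\mathrm{tw})\cdot\big((|L_r|+1)(|Z|+1)\big)^{\mathrm{tw}+1}\cdot(|L_r|+|I|)^{O(1)}.$$

*Proof.* In reverse topological order, compute for each vertex the costs at most $r$ of its paths to $t$. This gives $L_r$ and $Z$ in time $(|L_r|+|I|)^{O(1)}$. Compute a tree decomposition of width exactly $\mathrm{tw}$ in FPT time (Bodlaender, 1996). Make it nice, with each arc introduced once.

A state gives each bag vertex its labels and two bits. The bits record which of the equalities in (C3) have been attained so far. The table stores the least number of edits among the introduced arcs, subject to (C1), (C2), and (C3) for forgotten vertices. The transitions are:

- An introduced vertex receives labels obeying (C1), and zero bits.
- An introduced arc is omitted or kept, at the corresponding edit cost. If it is kept, we check (C2) and update the bits.
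- When a vertex is forgotten, we check (C3) and minimize over its labels and bits.
- A join combines states with equal labels, adds their values, and takes the OR of their bits.

For each labeling of a bag, a join examines at most $16^{\mathrm{tw}+1}$ pairs of states. This gives the running time. By Lemma 1, the empty root bag holds the optimum. ∎

## 3 Parameter Landscape

**Lemma 2.** *Let $\beta=a/b$. Then $|Z|\le|L_r|^2$ and $|Z|\le b\Lambda$. If $\beta<1$, then $|Z|\le\max\{|L_r|,|W|\}^{\sigma_\beta}$. If $\beta=1$, then $Z\subseteq L_r$.*

*Proof.* We have $\pi_0(\Gamma_I)\subseteq W$ and $\pi_1(\Gamma_I),\pi_\infty(\Gamma_I)\subseteq L_r$, which gives the last two statements. The first bound holds because $\pi_1$ and $\pi_\infty$ determine a point. The second holds because $Z$ consists of multiples of $1/b$ in $[0,\Lambda)$. ∎

Theorem 4 and Lemma 2 give all upper bounds in Theorems 1 and 2. For the lower bounds we need large sets of profiles with separated perceived costs.

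A *menu* is a sequence $(x_j,y_j)_{j\in[d]}$ of pairs of nonnegative integers in which $x_j+\beta y_j$ increases by at least $2\beta$ at each step. The *plain* menu is $(0,2j)_{j\in[d]}$. The next lemma is the usual digit construction, as in Katz and Tao (1999).

**Lemma 3.** *Fix $\beta=a/b\in(0,1)$ and a finite nonempty $\Gamma\subset\mathbb Z^2$, and put $\mu=|\pi_\beta(\Gamma)|$. For every $\ell\ge1$ there is a menu $\Gamma_\ell$ of length $\mu^\ell$ such that $|\pi_\xi(\Gamma_\ell)|\le|\pi_\xi(\Gamma)|^\ell$ for $\xi\in\{0,1,\infty\}$. Its entries have $O(\ell)$ bits, and it can be built in time polynomial in its size.*

*Proof.* Keep one point of $\Gamma$ for each value of $\pi_\beta$, and translate the set into $\mathbb N_0^2$. Fix an integer $\omega\ge2$ exceeding $b(x+y)$ for all its points. Put
$$\Gamma_\ell=\Big\{2b\sum_{i=0}^{\ell-1}\omega^i(x_i,y_i):(x_i,y_i)\in\Gamma\Big\}.$$
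The projection bounds follow by linearity. The value of $\pi_\beta$ on the displayed point is $2\sum_i\omega^i(bx_i+ay_i)$. Each digit $bx_i+ay_i$ is less than $\omega$ and determines $(x_i,y_i)$. So these values are $\mu^\ell$ distinct even integers, and sorting by them gives a menu. ∎

## 4 Hardness of $T$-path-Editing

We reduce from constraint satisfaction problems (CSPs). Variable $i$ has domain $[d_i]$. A constraint $C$ has a set of variables, its *scope*, and a nonempty set $S_C$ of allowed assignments to the scope.

A *test* is a pair $h=(C,\tau)$ with $\tau\in S_C$. Its *probes* are the triples $(h,i,j)$ with $i$ in the scope of $C$ and $j\in[d_i]\setminus\{\tau(i)\}$. We call $j$ the *index* of the probe. An assignment $\varphi$ *hits* $h$ if some $(h,i,\varphi(i))$ is a probe, that is, if $\varphi$ does not extend $\tau$. Put $B_0=\sum_C(|S_C|-1)$.

**Observation 2.** *Every assignment hits at least $B_0$ tests, with equality exactly when it is satisfying.*

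*Proof.* It hits $|S_C|-1$ tests of $C$ if it satisfies $C$, and $|S_C|$ otherwise. ∎

Each reduction outputs an instance with $A=\emptyset$ and a budget $B$. A *firm* arc consists of $B+1$ parallel copies, so it cannot be removed within budget. We call a reduction *tie-independent* if, for an unsatisfiable CSP, no set of at most $B$ deletions permits even one successful run. Such a reduction is correct under every tie-breaking rule.

Fix integers $\mu\ge1$ and $\nu\ge2$. A *$(k,q,\ell)$-CSP* has $k$ variables of domain size $\nu^\ell$, another $k$ of domain size $\mu^\ell$, and distinct scopes of size at most $q$. Write $Q=(\mu\nu)^\ell$. For fixed $k$ and $q$, such a CSP has size $O(Q^{q+1})$.

**Lemma 4.** *Suppose that, for all fixed $k$ and $q$, the $(k,q,\ell)$-CSPs reduce in time $O(Q^{c_0q})$ to instances with $\mathrm{tw}\le k+5$ and $N=O(\nu^\ell)$. Here $c_0$ is independent of $k$ and $q$. Then, under SETH, the optimal exponent for $N$ is at least $\gamma=1+\log_\nu\mu$.*

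*Proof.* Suppose an algorithm achieves $c<\gamma$. Choose $\varepsilon\in(0,1/2)$ with $c\le(1-2\varepsilon)\gamma$, and take $q$ from SETH for this $\varepsilon$. Let $k$ be a large constant.

Given a $q$-CNF formula on $n$ variables, take the least $\ell$ with $Q\ge2^{n/k+2}$. Then $Q=O(2^{n/k})$ and
$$k\big(\lfloor\log_2\mu^\ell\rfloor+\lfloor\log_2\nu^\ell\rfloor\big)\ge n.$$
So we can split the Boolean variables into $2k$ blocks, one per CSP variable, and map each domain onto the assignments of its block. Merge the clauses that involve the same set of blocks into one constraint, and reject if a constraint allows nothing. This gives an equivalent $(k,q,\ell)$-CSP in time $O(Q^{q+1})$.

Since $\nu^\ell=Q^{1/\gamma}$, the reduction and the algorithm decide the formula in time $O(Q^{(1-2\varepsilon)(k+5)+c_1q})$, with $c_1$ independent of $k$. For large $k$, this is $O(Q^{(1-\varepsilon)k})=O(2^{(1-\varepsilon)n})$, contradicting SETH. ∎

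Our first reduction stores one CSP variable in the distance of each vertex of a separator. As in Belova et al. (2024), a single prescribed route competes with all other paths.

**Lemma 5.** *Fix $\beta=a/b\in(0,1]$. CSPs with $k$ variables of domain size $d$ have a tie-independent polynomial-time reduction to instances with $|T|=1$, $p\le3$, $\mathrm{vc}\le k+2$ and $\Lambda=O(d)$.*

*Proof.* The vertices are $s,t,u_1,\dots,u_k$ and the tests. The arcs are:

- one arc $st$ of cost $a(2d+1)$, which forms $T$;
- for $i\in[k]$ and $j\in[d]$, an *entry* $su_i$ of index $j$ and cost $2a(d-j)$, which is firm if $j=1$ and otherwise has one copy for each probe of the form $(h,i,j-1)$;
- for each probe $(h,i,j)$, one arc $u_ih$ of cost $2bj$;
- for each test $h$, a single *switch* $ht$ of cost $0$ and a firm arc $ht$ of cost $2b$.

Put $r=b(2d+1)$ and $B=B_0+B_1$, where $B_1$ counts the probes of index less than $d$. The parameter bounds are immediate.

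A path through an entry of index $j$ and a probe of index $j'$ is perceived at $s$ to cost $2a(d-j+j')$ if it ends with a switch, and $2a$ more otherwise. It never ties with $st$. It is cheaper than $st$ exactly when $j'<j$, or when $j'=j$ and it ends with a switch. The agent succeeds exactly when $st$ survives and all these cheaper paths are destroyed.

Suppose $\varphi$ is satisfying. For each $i$, delete the entries of index above $\varphi(i)$ and the probes of index below $\varphi(i)$. This takes $B_1$ deletions in total. Also delete the $B_0$ switches of the tests hit by $\varphi$. No cheaper path remains.

Conversely, suppose at most $B$ deletions destroy all cheaper paths. Let $\varphi(i)$ be the largest index of a surviving entry to $u_i$. All entries of larger index and all probes of smaller index are deleted, which again accounts for $B_1$ deletions. Each test $h$ hit by $\varphi$ needs one more deletion: its switch or a probe $(h,i,\varphi(i))$. So $\varphi$ hits at most $B_0$ tests, and it is satisfying by Observation 2. ∎

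*Proof of Theorem 3.* Write $k$-Clique as a CSP with $k$ variables ranging over the vertices and an adjacency constraint on each pair. Apply Lemma 5, and recall that $\mathrm{tw}\le\mathrm{vc}$. ∎

Our second reduction stores two independent variables in each vertex of a separator: one in its distance, and one in its minimum perceived cost. The second variable can have far more values than the whole graph has path costs. The construction must therefore avoid adding the first coordinate of one menu entry to the second coordinate of another.

**Lemma 6.** *Let $\beta\in(0,1)$ be rational. Consider a CSP with variables $1,\dots,2k$ and a menu $(x_{ij},y_{ij})_{j\in[d_i]}$ for each variable $i$, plain when $i$ is odd. Let $\Delta$ be the set of all menu entries. There are polynomial-time reductions to instances $I_1,I_2,I_3$, each with $|T|=1$ and $\mathrm{tw}\le k+5$, such that:*

1. *Both $|L|$ in $I_1$ and $|L_r|$ in $I_2$ are $O(|\pi_1(\Delta)|+|\pi_\infty(\Delta)|)$.*
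2. *In $I_1$ and $I_2$, we have $|W|=O(|\pi_0(\Delta)|+|\pi_\infty(\Delta)|)$.*
3. *In $I_3$, we have $\Lambda=O(\max\pi_1(\Delta))$.*
4. *The reductions to $I_2$ and $I_3$ are tie-independent.*

*The degree of the polynomial is absolute. The hidden constants depend only on $k$ and $\beta$, and for $I_3$ they are uniform over $\beta\le1/2$.*

*Proof.* **Construction.** Put
$$K=2+\max\pi_1(\Delta),\quad \kappa=\Big\lceil\frac2{1-\beta}\Big\rceil,\quad J=\kappa K,\quad H=\kappa J,\quad r=H+\Big\lceil\frac{2J}\beta\Big\rceil .$$
Since $(1-\beta)\kappa\ge2$, we have
$$K<J,\qquad \beta(J+K)<J,\qquad \beta H+2J\le\min\{H,\beta r\}.\tag{1}$$
Let $n_{ij}$ count the probes of variable $i$ with index less than $j$. Let $U$ be the total number of probes plus $\max_i d_i$. The budget is $B=2kU+B_0$.

Create an *exit path* from a vertex $z$ to $t$, made of $\kappa$ single arcs of cost $J$. Its last arc forms $T$. Add a *trap* $o$, vertices $g_i,u_i,v_{ij}$ for all $i$ and $j\in[d_i]$, a vertex $u_i'$ for each odd $i$, and a vertex for each test and each probe. Add the following arcs. The vertices $z_i$ are specified below.

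| Name | Arc | Cost | Copies |
|---|---|---|---|
| gate | $g_i\to u_i$ | $0$ | firm |
| decoy | $g_i\to t$ | $H$ | firm |
| option | $u_i\to v_{ij}$ | $x_{ij}$ | $1$ |
| onward arc | $v_{ij}\to z_i$ | $J+y_{ij}+1$ | firm |
| lure | $v_{ij}\to o$ | $y_{ij}$ | $U-(j-1)-n_{ij}$ |
| trap arc | $o\to t$ | $H+J+K$ | firm |
| switch | $h\to t$ | $0$ | $1$ |
| backup | $h\to t$ | $2$ | firm |
| probe $\rho=(h,i,j)$, $i$ even | $u_i\to\rho$; $\rho\to h$ | $x_{ij}$; $H+J+y_{ij}$ | $1$; firm |
| probe $\rho=(h,i,j)$, $i$ odd | $u_{i+1}\to\rho$; $\rho\to h$ | $H$; $y_{ij}$ | $1$; firm |
| relay, $i$ odd | $u_i\to u_i'$; $u_i'\to u_{i+1}$; $u_i'\to o$ | $0$; $J$; $0$ | all firm |

Deleting a probe means deleting its first arc. Every probe starts at one of $u_2,u_4,\dots,u_{2k}$. Even probes affect the perceived cost at that vertex. Odd probes affect its distance, which the relay passes back to the preceding odd vertex.

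The three instances differ as follows.

- In $I_1$, every $z_i$ equals $z$. A new source $s$ has a firm arc of cost $0$ to every $g_i$.
- In $I_2$, we put $s=g_1$ and $z_{2k}=z$. For $i<2k$, the vertex $z_i$ starts a new *corridor* of $\lceil2/\beta\rceil$ firm arcs of cost $J$, ending in $g_{i+1}$. Each new corridor vertex has a firm decoy of cost $H$ to $t$.
- In $I_3$, we put $s=g_1$, $z_{2k}=z$, and $z_i=g_{i+1}$ for $i<2k$.

Each graph is acyclic. For a topological order, start with $s$ and list $g_i,u_i,u_i',v_{ij}$ and the new corridor vertices, for increasing $i$. Then list the probes, the tests, the trap and the exit path.

**Distances and forced moves.** Call a deletion set *admissible* if it has at most $B$ arcs and avoids the exit path. Any set of at most $B$ deletions that permits a successful run is admissible. Put
$$\theta_{ij}=x_{ij}+\beta(H+J+y_{ij}).$$
The menu condition gives $\theta_{i,j+1}\ge\theta_{ij}+2\beta$.

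**Claim 1.** *After any admissible deletion:*

- *(i) $D(u_i)\ge H$, and $D=H$ at every $g_i$, every $z_i$ and every corridor vertex;*
- *(ii) a surviving option $u_iv_{ij}$ has perceived cost $\theta_{ij}+\beta<\beta H+2J$;*
- *(iii) no successful run visits a probe, a vertex $u_i'$, or a vertex $v_{ij}$ with a surviving lure.*

*Proof of Claim 1.* A path to $t$ from a vertex listed in (i) contains a decoy, the trap arc, both arcs of a probe, or the whole exit path. Each of these costs at least $H$. The decoys and the exit path give the equalities.

It follows that $D(v_{ij})=H+J+y_{ij}+1$, since the route through a lure costs $H+J+K+y_{ij}$. This gives (ii), using $x_{ij}+y_{ij}+1<K<J$.

Neither a probe nor the trap can reach the arc of $T$. At $v_{ij}$, a lure has perceived cost $y_{ij}+\beta(H+J+K)<y_{ij}+J+\beta H$ by (1), so it beats the onward arc. At $u_i'$, the arc to the trap has perceived cost $\beta(H+J+K)<J+\beta D(u_{i+1})$, so it beats the other arc. This proves (iii). ⌟

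**A solution gives a satisfying assignment.**

**Claim 2.** *If, after an admissible deletion, each $u_i$ lies on some successful run, then the CSP is satisfiable.*

*Proof of Claim 2.* By Claim 1(iii), a successful run leaves $u_i$ by an option. Let $\varphi(i)$ be its index. All lures at $v_{i,\varphi(i)}$ are deleted. So are the $\varphi(i)-1$ earlier options, since they are strictly cheaper.

A surviving probe $(h,i,j)$ gives an arc leaving $u_i$ with perceived cost at most
$$\theta_{ij}+\beta D(h).\tag{2}$$
For even $i$, this is the first arc of the probe. For odd $i$, it is $u_iu_i'$, because $x_{ij}=0$ and $D(u_i')\le J+H+y_{ij}+D(h)$.

We have $D(h)\le2$. If $j<\varphi(i)$, then (2) is at most $\theta_{i,\varphi(i)}$, which is less than the perceived cost of the chosen option. So all $n_{i,\varphi(i)}$ such probes are deleted. Together with the lures and options, this accounts for exactly $U$ deletions per variable.

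Now let $\varphi$ hit $h$ through a probe $(h,i,\varphi(i))$. If this probe and the switch of $h$ both survived, then (2) would equal $\theta_{i,\varphi(i)}$, which is again impossible. So one of them is deleted. These deletions are new, and they are distinct for distinct tests. Hence $\varphi$ hits at most $B-2kU=B_0$ tests, and Observation 2 applies. ⌟

In $I_1$, all arcs leaving $s$ have perceived cost $\beta H\le\beta r$, so every $g_i$ lies on a run. If all runs succeed, they continue from $g_i$ to $u_i$, and Claim 2 applies. In $I_2$ and $I_3$, Claim 1(iii) forces any single successful run to visit all the $u_i$ in order. So Claim 2 applies there too, and it gives tie-independence.

**A satisfying assignment gives a solution.** Given a satisfying $\varphi$, delete:

- for each variable $i$, its options and probes of index below $\varphi(i)$;
- all lures at the vertices $v_{i,\varphi(i)}$;
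- the switches of all tests hit by $\varphi$.

This is an admissible set of exactly $B$ arcs.

**Claim 3.** *After these deletions, option $\varphi(i)$ is the unique arc of minimum perceived cost at $u_i$.*

*Proof of Claim 3.* Its perceived cost is $\theta_{i,\varphi(i)}+\beta$, and the other surviving options cost more. A surviving probe $(h,i,j)$ has either $j>\varphi(i)$, or $j=\varphi(i)$ and $D(h)=2$. In both cases,
$$\theta_{ij}+\beta D(h)\ge\theta_{i,\varphi(i)}+2\beta.\tag{3}$$

Let $i$ be even. By (3), the probes of variable $i$ lose to the option. The remaining arcs start probes of variable $i-1$. They have perceived cost at least $H$, so they lose by Claim 1(ii) and (1).

Let $i$ be odd. Only the relay remains, and it suffices to show that $D(u_i')\ge H+J+y_{i,\varphi(i)}+2$. A path from $u_i'$ through a probe of variable $i$ meets this bound by (3). The path directly through the trap costs $H+J+K$. Every other path uses an option or a probe of variable $i+1$ and costs at least $H+2J$. Since $J>K\ge y_{i,\varphi(i)}+2$, the bound follows. ⌟

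The surviving option gives $D(u_i)\le H+J+K$. So a gate has perceived cost less than $\beta H+2J$, and the same holds for a corridor arc. By (1), these arcs beat the decoys. At $u_i$ the agent takes option $\varphi(i)$, after which only the onward arc remains.

Every arc he takes, including those at $s$ and on the exit path, has perceived cost less than $\beta H+2J\le\beta r$. So he never abandons, and every run is successful.

**Treewidth.** Remove $t,z,o$ and $u_2,u_4,\dots,u_{2k}$. Each test now forms a star with its probes. In $I_1$, also removing $s$ leaves a forest, ignoring multiplicities. In $I_2$ and $I_3$, each component contains at most one $u_i$ with $i$ odd, and is a forest without it. In all cases $\mathrm{tw}\le k+5$.

**Counting costs.** Each arc cost is one of the *base values*
$$0,\quad 2,\quad J,\quad J+1,\quad H,\quad H+J,\quad H+J+K,$$
plus at most one term $x_{ij}$ or $y_{ij}$. This bounds $|W|$.

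Call the vertices $v_{ij}$ and the probes *menu vertices*. A term $x_{ij}$ occurs only on an arc entering a menu vertex, and every arc leaving that vertex carries the matching $y_{ij}$. A term $y_{ij}$ occurs only on arcs leaving menu vertices. So if a path to $t$ meets at most one menu vertex, its cost is a sum of base values plus an element of
$$\{0\}\cup\pi_1(\Delta)\cup\pi_\infty(\Delta).$$
For fixed $k$ and $\beta$, paths have $O(1)$ arcs. Hence only $O(1)$ sums of base values occur.

In $I_1$, no path meets two menu vertices, and the bound on $|L|$ follows. In $I_2$, a path to $t$ that meets two menu vertices traverses an onward arc and a whole corridor. Its cost exceeds $\lceil2/\beta\rceil J+H\ge r$, and the bound on $|L_r|$ follows.

In $I_3$, each path has $O(k+\kappa)$ arcs, each of cost at most $2H=2\kappa^2K$. This bounds $\Lambda$. The bound is uniform over $\beta\le1/2$, because then $\kappa\le4$.

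Finally, $B$ and the number of probes are polynomial in the size of the CSP and its menus. So each construction takes polynomial time. ∎

## 5 The Main Result

The upper bounds were proved in Section 3, so only the lower bounds remain. Whenever we apply Lemma 6 to a $(k,q,\ell)$-CSP, the odd variables are the $k$ variables of domain size $\nu^\ell$. All the reductions meet the time bound of Lemma 4.

*Proof of Theorem 1.* For $|L|$, take
$$\Gamma=\{(2,0),(1,1),(4,0),(3,1)\}.$$
Both $\pi_1$ and $\pi_\infty$ take two values on $\Gamma$. The map $\pi_\beta$ takes the four distinct values $2,\ 1+\beta,\ 4,\ 3+\beta$. Put $\nu=2$ and $\mu=4$, and give each even variable the menu $\Gamma_\ell$ of Lemma 3. Then $I_1$ has $|L|=O(2^\ell)$. Lemma 4 gives the lower bound $1+\log_24=3$.

For $\max\{|L|,|W|\}$, take any finite $\Gamma\subset\mathbb Z^2$ with at least two points. Put
$$\mu=|\pi_\beta(\Gamma)|,\qquad \nu=\max\{|\pi_0(\Gamma)|,|\pi_1(\Gamma)|,|\pi_\infty(\Gamma)|\}\ge2 .$$
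With the menus $\Gamma_\ell$, both $|L|$ and $|W|$ are $O(\nu^\ell)$ in $I_1$. Lemma 4 gives the lower bound $1+\log_\nu\mu$. By the definition of $\sigma_\beta$, the supremum of this bound over $\Gamma$ is $1+\sigma_\beta$. ∎

*Proof of Theorem 2.* In each part we apply Lemma 4 to a tie-independent reduction.

(a) Take $\mu=1$ and $\nu=2$. Discard the variables with one-element domains and use Lemma 5.

(b) Take $\mu=\nu=2$ and plain menus throughout. Then $I_3$ has $\Lambda=O(2^\ell)$.

(c) Take $\mu=4$, $\nu=2$ and $\beta=2^{-\ell-1}$. Give each even variable the entries $(x,2j)$ for $x,j\in[2^\ell]$. Their values $x+j2^{-\ell}$ under $\pi_\beta$ are distinct multiples of $2\beta$, so they form a menu. Again $I_3$ has $\Lambda=O(2^\ell)$, which also bounds $|L|$ and $|W|$.

(d) Repeat the proof of Theorem 1 with $I_2$ and $L_r$ in place of $I_1$ and $L$. ∎

These lower bounds do not need parallel arcs. Subdivide every arc and put its whole cost on the first half. This preserves the optimum and $L$, adds at most the value $0$ to $W$, and keeps the treewidth at most $k+5$.

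## 6 Conclusion

Under SETH and with worst-case ties, any fixed rational amount of present bias raises the optimal exponent for $|L|$ from $1$ to $3$. Bounding the number of arc costs as well lowers it to $1+\sigma_\beta$. At $\beta=1/2$, determining this exponent is therefore the same problem as determining the Katz–Tao exponent.

Our proof of Theorem 1 uses a tie at the source, while Theorem 2(d) avoids that tie by counting only the costs in $L_r$. We leave open the optimal exponent for the full set $L$ when $\beta\in(0,1)$ is fixed and the principal must make the agent's route unique.
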